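\documentclass[11pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{remark}[prop]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\wt}{\widehat{\theta}_n}
\newcommand{\Rem}{\mathrm{Rem}}
\allowdisplaybreaks
\begin{document}

\begin{center}
{\large\bf Exact Berry-Ess\'een rates for the least squares estimator of a fractional Ornstein-Uhlenbeck process observed on an arbitrary grid}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:}
Let $dX_t=-\theta X_t\,dt+dB_t$, where $\theta>0$ and $B$ is a fractional Brownian motion of index $H\in(0,\frac34]$. The process is sampled on a deterministic grid of $[0,T_n]$ with mesh $\Delta_n\to0$, and $T_n\to\infty$. We prove a one-term Edgeworth expansion in total variation for the least squares estimator (LSE) of $\theta$, with no relation imposed between $\Delta_n$ and $T_n$. For every $H$ but one, it gives the exact order of the Kolmogorov and total variation distances to the normal law, under any deterministic centering and scaling. For $n$ equal steps, $H<\frac34$ and the classical normalization, this order is, without exception,
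\[
1\wedge\Big(T_n^{-1/2}+T_n^{4H-3}+\Delta_n^{4H-1}+\sqrt{n\Delta_n^{4H+1}}\Big).
\]
Thus the classical central limit theorem holds if and only if $H>\frac14$ and $n\Delta_n^{4H+1}\to0$. The earlier bound for $\frac12<H<\frac34$ needs $n\Delta_n^{4H-1}\to0$ and is never of smaller order than $T_n^{-1/4}$.

\medskip\noindent{\bf Key words:} fractional Ornstein-Uhlenbeck process, irregular sampling, least squares estimator, Kolmogorov distance, total variation distance, Edgeworth expansion.\par}

\section{Introduction}

Let $B$ be a fractional Brownian motion with Hurst parameter $H$, let $x_0\in\R$, and let $X$ be the fractional Ornstein-Uhlenbeck process given by
\begin{equation}\label{OU}
X_0=x_0,\qquad dX_t=-\theta X_t\,dt+dB_t,\quad t\ge0 .
\end{equation}
The drift $\theta>0$ is unknown. We observe $X$ at deterministic times $0=t_0<\dots<t_n=T_n$, which may depend on $n$. Put $h_i=t_i-t_{i-1}$ and $\Delta_n=\max_ih_i$. Our only assumption on the grid is that $\Delta_n\to0$ and $T_n\to\infty$. The grid is called \emph{regular} when all the $h_i$ equal $\Delta_n$.

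Formal minimization of $\theta\mapsto\sum_i\int_{t_{i-1}}^{t_i}|\dot X_t+\theta X_{t_{i-1}}|^2dt$ leads to the least squares estimator (LSE)
\begin{equation}\label{LSE}
\wt=-\frac1{D_n}\sum_{i=1}^n\int_{t_{i-1}}^{t_i}X_{t_{i-1}}\,\delta X_t,\qquad D_n=\sum_{i=1}^nh_iX_{t_{i-1}}^2,
\end{equation}
where $\delta$ denotes the Skorohod integral. By (\ref{OU}),
\begin{equation}\label{M}
\wt-\theta=\frac{M_n}{D_n},\qquad
M_n=-\sum_{i=1}^n\Big(\theta X_{t_{i-1}}\int_{t_{i-1}}^{t_i}(X_{t_{i-1}}-X_s)\,ds+\int_{t_{i-1}}^{t_i}X_{t_{i-1}}\,\delta B_t\Big).
\end{equation}
For $H\ne\frac12$ the numerator of (\ref{LSE}) contains a deterministic term that depends on $\theta$, see (\ref{wick}). So $\wt$ can be evaluated from the data only under a hypothesized value of $\theta$. Its law determines the level of the resulting test, and the coverage of the confidence set obtained by inverting that test.

For a continuous record on $[0,T]$, the limit law of the LSE was found by Hu and Nualart \cite{HN} and by Hu, Nualart and Zhou \cite{HNZ}. It is normal exactly when $H\le\frac34$. Kolmogorov bounds were proved by Kim and Park \cite{KP} for $H=\frac12$, and in \cite{CKL,CG}, among others, for fractional noise. Tudor and Yoshida \cite{TY} obtained an Edgeworth expansion for a continuous-time drift estimator when $\frac12<H<\frac34$. Its first correction has order $T^{-1/2}+T^{4H-3}$.

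For discrete data, most recent work concerns moment estimators, which are built from averages such as $\frac1n\sum_iX_{t_i}^2$. Upper bounds for them are given in \cite{DEKN,EC,Dou}. They do not apply to (\ref{LSE}), which also involves the realized quadratic variation and has a discretization bias. The rate of convergence for (\ref{LSE}) was studied by Es-Sebaiy \cite{E}, on regular grids and for $\frac12<H<\frac34$. With a factor $\lambda_n$ recalled in (\ref{lambda}), Theorem 3.6 of \cite{E} bounds the Kolmogorov distance between $\lambda_n\sqrt{T_n}(\wt-\theta)$ and the normal law. However its two free parameters are chosen, that bound is at least of order
\begin{equation}\label{old}
T_n^{-1/4}+T_n^{4H-3}+\big(n\Delta_n^{4H-1}\big)^{1/4}.
\end{equation}
For $H=\frac12$, Es-Sebaiy and Alazemi \cite[Theorem 4.6]{EA} later obtained a Kolmogorov bound of order $T_n^{-1/2}+\sqrt{n\Delta_n^3}$. For $H\neq\frac12$ we know of no improvement of (\ref{old}), and of no lower bound.

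We work with the two distances
\[
d_{\rm Kol}(Y,Y')=\sup_{z\in\R}|P(Y\le z)-P(Y'\le z)|,\qquad
d_{\rm TV}(Y,Y')=\sup_{\mathcal B\ \rm Borel}|P(Y\in\mathcal B)-P(Y'\in\mathcal B)|.
\]
The letter $d$ stands for either of them, and $N\sim\mathcal N(0,1)$. We write $x_n\lesssim y_n$ if $x_n=O(y_n)$, and $x_n\asymp y_n$ if also $y_n=O(x_n)$. The grid enters our rates only through $T_n$ and
\[
K_n=\sum_{i=1}^nh_i^{2H+1},\qquad L_n=\sum_{i=1}^nh_i^{4H}.
\]

Our results are the following. Set
\begin{equation}\label{rho}
\rho_n=\begin{cases}
T_n^{-1}+L_n^{-1/2},&0<H\le\frac14,\\
T_n^{-1/2},&\frac14<H<\frac23,\\
T_n^{-1/2}\log T_n,&H=\frac23,\\
T_n^{6H-9/2},&\frac23<H<\frac34,\\
(\log T_n)^{-3/2},&H=\frac34 .
\end{cases}
\end{equation}
Theorem \ref{main} is an Edgeworth expansion in total variation. It shows that, once its bias is removed, the standardized LSE is within $O(\rho_n)$ of $N$ on every grid. It also shows that no deterministic centering and scaling gives a smaller order, provided $H$ differs from a single value $H_*\approx0.645$. Theorem \ref{thlambda} treats the statistic of \cite{E}. On regular grids and for $\frac12<H<\frac34$, it replaces (\ref{old}) by
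\begin{equation}\label{new}
d\big(\lambda_n\sqrt{T_n}(\wt-\theta),N\big)\asymp1\wedge\Big(\rho_n+\sqrt{n\Delta_n^{4H+1}}\Big).
\end{equation}
The upper bound always holds. The lower bound fails exactly when $H=H_*$ and an explicit number $K_*$ is a limit point of $K_n$. Along such a subsequence the distance is $o(T_n^{-1/2})$, and we do not determine its order. Theorem \ref{thsigma} gives the exact order under normalization by the limiting variance, for all $H<\frac34$. For $H<\frac14$ the LSE is no longer $\sqrt{T_n}$-consistent (Theorem \ref{through}), and on very fine grids it is not consistent at all (Theorem \ref{cons}).

Several ingredients come from earlier work. Comparison with the stationary solution is used in \cite{DEKN,EC}. The reduction of a ratio to a family of quadratic forms is classical and appears in \cite{KP,EA}. We use it through Geary's density formula \cite{G}. Lower bounds on Wiener space were derived from one-term expansions in \cite{NP09}. The threshold $\frac23$ and the rates $T^{6H-9/2}$ and $(\log T)^{-3/2}$ are known for quadratic variations of Gaussian sequences \cite{BBNP,NP15,NV}. The threshold $\frac14$ is known for Wick-Riemann sums \cite{NT}.

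Section 2 collects the facts we need on Gaussian quadratic forms and on the stationary solution. Section 3 contains the statements and proofs, first for consistency and then for the rate of convergence.

\section{Preliminaries}

We may suppose that $B$ is indexed by $\R$. Let $\mathcal G$ be its closed linear span in $L^2(P)$, and write $\|\cdot\|$ for the norm of $L^2(P)$. Since $X_s-EX_s\in\mathcal G$, the rule $\delta(Fu)=F\delta(u)-\langle DF,u\rangle$ of \cite[Section 1.3]{Nu} gives, for every $H\in(0,1)$,
\begin{equation}\label{wick}
\int_s^tX_s\,\delta B_u=X_s(B_t-B_s)-E[X_s(B_t-B_s)].
\end{equation}

For an operator $A$, let $\|A\|_p$ be its Schatten $p$-norm, so that $\|A\|_\infty$ is the operator norm. These norms decrease in $p$ and satisfy H\"older's inequality. In particular,
\begin{equation}\label{cube}
|\tr A^3-\tr C^3|\le3\|A-C\|_3\max(\|A\|_3,\|C\|_3)^2 .
\end{equation}
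The double Wiener integral $I_2$ is linear on symmetric trace class operators of $\mathcal G$. It satisfies $I_2(\xi\otimes\xi)=\xi^2-E\xi^2$ and $E[I_2(A)I_2(C)]=2\tr(AC)$, and its range is orthogonal to $\R\oplus\mathcal G$.

For $Y=y+\xi+I_2(A)$ with $y\in\R$ and $\xi\in\mathcal G$, put $[Y]=|y|+\|\xi\|+\|A\|_1$. Expanding the product shows that
\begin{equation}\label{product}
[UV]\le3\|U\|\,\|V\|,\qquad U,V\in\R\oplus\mathcal G.
\end{equation}
The symbol $\Rem$ denotes any sequence $Y_n$ with $\sup_n[Y_n]<\infty$. By H\"older's inequality,
\begin{equation}\label{covrem}
\Cov\big(I_2(A_n)+\Rem,\,I_2(C_n)+\Rem\big)=2\tr(A_nC_n)+O\big(1+\|A_n\|_\infty+\|C_n\|_\infty\big).
\end{equation}

We shall rely on the following facts from \cite[Section 2]{CKM}.

\begin{theorem}[Cheridito-Kawaguchi-Maejima]
The process $Z_t=\int_{-\infty}^te^{-\theta(t-s)}dB_s$ is centered, Gaussian and stationary, and $dZ_t=-\theta Z_tdt+dB_t$. Its covariance $r(t)=E[Z_0Z_t]$ is
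\[
r(t)=\frac1{2\pi}\int_\R e^{ity}f(y)\,dy,\qquad f(y)=\Gamma(2H+1)\sin(\pi H)\frac{|y|^{1-2H}}{\theta^2+y^2},
\]
and
\begin{equation}\label{tail}
r(t)=H(2H-1)\theta^{-2}t^{2H-2}+O(t^{2H-4}),\qquad t\to\infty.
\end{equation}
\end{theorem}
For $H=\frac12$ we have $r(t)=e^{-\theta|t|}/(2\theta)$, so (\ref{tail}) is immediate.

When $k(2H-1)<1$, let $J_k=\frac1{2\pi}\int_\R f^k$. Thus $J_1=r(0)$ and $J_2=\int_\R r^2$. With $x=H-\frac12$, Euler's beta integral gives
\begin{equation}\label{Jk}
J_k=\frac{(\Gamma(2H+1)\sin\pi H)^k}{2\pi\,\theta^{k(2H+1)-1}}\cdot\frac{\Gamma(\frac12-kx)\,\Gamma(k-\frac12+kx)}{\Gamma(k)} .
\end{equation}
For $H<\frac34$ we put
\[
\sigma_H^2=\frac{2\theta^2J_2}{J_1^2}=\theta(4H-1)\Big(1-\frac1{\cos2\pi H}\Big),
\]
with the value $2\theta/\pi$ at $H=\frac14$. By the reflection formula, this is the limiting variance of \cite{HN,E} when $H>\frac12$.

Finally, let $\varphi$ be the standard normal density. For a random variable $W$ and a real polynomial $q$ of degree at most three, define
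\[
\mathcal E(W,q)=\sup_{\mathcal B\ \rm Borel}\Big|P(W\in\mathcal B)-\int_{\mathcal B}\big(\varphi+(\varphi q)'\big)\Big|.
\]
Let $\|q\|_d=\sup|\varphi q|$ if $d=d_{\rm Kol}$, and $\|q\|_d=\frac12\int|(\varphi q)'|$ if $d=d_{\rm TV}$. Then
\begin{equation}\label{dist}
\big|d(W,N)-\|q\|_d\big|\le\mathcal E(W,q).
\end{equation}
Both versions of $\|q\|_d$ are norms on a four-dimensional space. They are therefore equivalent to $|q|$, the sum of the absolute values of the coefficients of $q$.

\section{Asymptotic behavior of the least squares estimator}

From now on $0<H\le\frac34$, and $n$ is so large that $\Delta_n\le1$ and $T_n\ge2$. In particular $D_n>0$ almost surely. In proofs we write $T$ for $T_n$. Put
\[
\omega(h)=h^{\min(2H,1)},\qquad\Omega_n=\sum_{i=1}^nh_i\,\omega(h_i).
\]
Note that $K_n\le\Omega_n$, that $\sum_ih_i^2\le\Omega_n$, and that $\Omega_n=o(T_n)$. We begin with three lemmas on the covariance $r$.

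\begin{lemma}\label{reg}
We have $r(0)-r(t)\sim\frac12|t|^{2H}$ as $t\to0$. The function $r$ is absolutely continuous, $r'\in L^1(\R)$, and for some constant $c$,
\[
\|r'(\cdot+h)-r'\|_{L^1}\le c\,\omega(h),\qquad0<h\le1.
\]
\end{lemma}
\begin{proof}
We have $B_t=(Z_t-Z_0)+\theta\int_0^tZ_sds$. The two terms are uncorrelated, because $\int_0^t(r(t-s)-r(s))ds=0$. Taking variances,
\begin{equation}\label{structure}
\tfrac12|t|^{2H}=r(0)-r(t)+\theta^2\int_0^t(t-s)r(s)\,ds .
\end{equation}
This gives the first claim. It also gives, for $t>0$,
\[
r'(t)=-Ht^{2H-1}+\theta^2\int_0^tr(s)\,ds,\qquad r''(t)=\theta^2r(t)-H(2H-1)t^{2H-2}.
\]
By (\ref{tail}), $r''(t)=O(t^{2H-4})$ at infinity. So $r'$ has a limit there, which is zero since $r$ is bounded. Hence $r'(t)=O(t^{2H-3})$ and $r'\in L^1$. Separating $|t|\le2h$ from $|t|>2h$, we get
\[
\|r'(\cdot+h)-r'\|_{L^1}\le2\int_{|t|\le3h}|r'|+h\int_{|t|>h}|r''|
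\le ch^{2H}+ch\Big(1+|2H-1|\int_h^1t^{2H-2}dt\Big).
\]
The right side is $O(h+h^{2H})$.
\end{proof}

Consider the following nonnegative operators on $\mathcal G$:
\[
\overline\Pi_n=\int_0^{T_n}Z_t^{\otimes2}\,dt,\qquad
\Pi_n=\sum_{i=1}^nh_iZ_{t_{i-1}}^{\otimes2},\qquad
R_n=\sum_{i=1}^n(Z_{t_i}-Z_{t_{i-1}})^{\otimes2}.
\]
The first has the same nonzero eigenvalues as the operator with kernel $r(t-s)$ on $L^2[0,T_n]$. So the traces $j_k=\tr\overline\Pi_n^k$, which depend on $n$ through $T=T_n$, are
\[
j_1=J_1T,\qquad j_2=2\int_0^T(T-t)r(t)^2dt,\qquad j_3=6\int_0^T(T-t)r(t)\int_0^tr(u)r(t-u)\,du\,dt .
\]

\begin{lemma}\label{traces}
{\rm(a)} If $H<\frac34$ then $j_2\sim J_2T_n$, and if $H=\frac34$ then $j_2\asymp T_n\log T_n$. If $H<\frac23$ then $j_3\sim J_3T_n$, if $H=\frac23$ then $j_3\asymp T_n\log T_n$, and if $H>\frac23$ then $j_3\asymp T_n^{6H-3}$. In all cases $j_3^{1/3}=o(j_2^{1/2})$.

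{\rm(b)} Let $\Lambda(H)=J_1J_3/(3J_2^2)$. Then $\Lambda(\frac14)<1$, and the equation $\Lambda(H)=1$ has exactly one root $H_*$ in $[\frac14,\frac23)$. This root does not depend on $\theta$ and lies in $(\frac58,\frac23)$.
\end{lemma}
\begin{proof}
(a) The claims on $j_2$ follow from (\ref{tail}). If $H<\frac23$, then $r\in L^{3/2}$, so $r(u)r(v)r(u+v)$ is integrable on $\R^2$ by Young's inequality. Dominated convergence gives
\[
j_3/T\to\iint_{\R^2}r(u)r(v)r(u+v)\,du\,dv=J_3 .
\]
The last equality is Parseval's identity. It extends from Schwartz functions to $L^{3/2}$ by the Young and Hausdorff-Young inequalities.

Let $H\ge\frac23$. By (\ref{tail}), the substitution $u=tv$ and dominated convergence, $\int_0^tr(u)r(t-u)du\sim ct^{4H-3}$ with $c>0$. Hence $j_3\sim c'\int_1^T(T-t)t^{6H-5}dt$ with $c'>0$, which gives the remaining claims.

(b) Let $x=H-\frac12\in[-\frac14,\frac16)$. By (\ref{Jk}), the reflection formula and the product expansion of the cosine,
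\[
\Lambda(H)=\frac{(1+2x)(1+6x)\cos^22\pi x}{2(1+4x)^2\cos\pi x\cos3\pi x}
=\frac12\prod_{l\in2\mathbb Z+1,\ l\ne-1}\Big(1-\frac{4x^2}{(l-4x)^2}\Big)^{-1},
\]
where removable singularities are filled in by continuity. Each factor of the product is positive, strictly decreasing on $[-\frac14,0]$ and strictly increasing on $[0,\frac16)$. The factor $l=1$ tends to infinity as $x\uparrow\frac16$. It remains to observe that $\Lambda(\frac14)=\pi^2/16<1$ and $\Lambda(\frac58)=35\sqrt2/72<1$.
\end{proof}

At $H=\frac23$ the trace $j_3$ carries a single logarithm. Young's inequality, as used in \cite[Lemma 3.4]{EC}, gives only the upper bound $T_n\log^2T_n$ there.

\begin{lemma}\label{grid}
{\rm(a)} $\tr\Pi_n^2=j_2+O(\Omega_n)$ and $\tr\Pi_n^3\sim j_3$.

{\rm(b)} $\|R_n\|_\infty\lesssim\omega(\Delta_n)$ and $L_n\lesssim\tr R_n^2\lesssim\sum_i\omega(h_i)^2$. The last sum equals $L_n$ if $H\le\frac12$, and $\Omega_n$ if $H\ge\frac12$.

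{\rm(c)} $0\le\tr(\Pi_nR_n)\lesssim\Omega_n$.
\end{lemma}
\begin{proof}
For $t\in[t_{i-1},t_i)$ put $\underline t=t_{i-1}$ and $h(t)=h_i$.

(a) The operator $\Pi_n$ has the same nonzero eigenvalues as the kernel $r(\underline t-\underline s)$ on $L^2[0,T]$. The difference $k(t,s)=r(\underline t-\underline s)-r(t-s)$ satisfies
\[
|k(t,s)|\le\int_{-h(t)}^0|r'(t-s+u)|\,du+\int_0^{h(s)}|r'(t-s+u)|\,du .
\]
Integrate the first term first in $s$, and the second first in $t$. This gives $\iint|k|\le2\|r'\|_{L^1}\sum_ih_i^2\lesssim\Omega_n$. Since $|r|\le r(0)$, we obtain the first claim, and also $\iint k^2\lesssim\Omega_n$. By Schur's test, the operator with kernel $k$ has norm at most $2\Delta_n\|r'\|_{L^1}$. The cube of its Schatten $3$-norm is thus $O(\Delta_n\Omega_n)=o(j_3)$. The triangle inequality gives $\|\Pi_n\|_3\sim j_3^{1/3}$.

(b) Let $\psi_i(t)=E[Z_t(Z_{t_i}-Z_{t_{i-1}})]=r(t-t_i)-r(t-t_{i-1})$. By Lemma \ref{reg},
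\begin{equation}\label{psi}
\|\psi_i\|_{L^1}\le ch_i,\qquad\|\psi_i\|_{L^\infty}\le\|\psi_i'\|_{L^1}\le c\,\omega(h_i).
\end{equation}
The nonzero eigenvalues of $R_n$ are those of the Gram matrix $g_{il}=\psi_i(t_l)-\psi_i(t_{l-1})$. By (\ref{psi}), $\sum_l|g_{il}|\le c\,\omega(h_i)$, which gives both upper bounds. The lower bound follows from $g_{ii}=2(r(0)-r(h_i))\sim h_i^{2H}$, uniformly in $i$.

(c) We have $\tr(\Pi_nR_n)=\sum_i\int_0^T\psi_i(\underline t)^2dt$. By Lemma \ref{reg},
\[
\sum_i|\psi_i(t)-\psi_i(\underline t)|\le\int_0^T|r'(t-s)-r'(\underline t-s)|\,ds\le c\,\omega(h(t)).
\]
Together with (\ref{psi}), this yields
\[
\tr(\Pi_nR_n)\le2\sum_i\|\psi_i\|_{L^1}\|\psi_i\|_{L^\infty}+2c^2\int_0^T\omega(h(t))^2dt\lesssim\Omega_n.\qedhere
\]
\end{proof}

\subsection{Consistency of the LSE}

We separate the bias of the LSE from its fluctuation. Define
\[
b_n=-\frac{EM_n}{ED_n},\qquad Q_n=M_n+b_nD_n,\qquad v_n=EQ_n^2,\qquad s_n=\frac{\sqrt{v_n}}{ED_n}.
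\]
Then $EQ_n=0$, and (\ref{M}) becomes
\begin{equation}\label{S}
S_n:=\frac{\wt-\theta+b_n}{s_n}=\frac{F_n}{1+G_n},\qquad F_n=\frac{Q_n}{\sqrt{v_n}},\qquad G_n=\frac{D_n}{ED_n}-1 .
\end{equation}

\begin{prop}\label{moments}
We have $b_n\to0$ and
\begin{gather}
-EM_n=\frac{\theta K_n}{2(2H+1)}(1+o(1))+o(1),\label{bias}\\
D_n=j_1+I_2(\Pi_n)+\Rem,\qquad Q_n=I_2\big(\tfrac12R_n-(\theta-b_n)\Pi_n\big)+\Rem,\label{decomp}\\
\Var D_n\sim2j_2,\qquad\Cov(Q_n,D_n)\sim-2\theta j_2,\label{covs}\\
v_n=2\theta^2j_2\big(1+O(\Omega_n/T_n)+o(T_n^{-1/2})\big)+\tfrac12\tr R_n^2 .\label{var}
\end{gather}
In particular $v_n\asymp j_2+L_n$, and $v_n\sim2\theta^2j_2$ if $H>\frac14$.
\end{prop}
\begin{proof}
Write $X_t=Z_t+Y_t$, with $Y_t=e^{-\theta t}(x_0-Z_0)$. For $t\geq0$ and $0\le h\le1$,
\[
\|Y_t\|\le ce^{-\theta t},\quad\|Y_{t+h}-Y_t\|\le che^{-\theta t},\quad\|X_t\|\le c,\quad\|X_{t+h}-X_t\|\le ch^H .
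\]
Moreover $\sum_ih_ie^{-\theta t_{i-1}}\le e^\theta/\theta$. The identity
\[
X_t(X_t-X_{t+h})-Z_t(Z_t-Z_{t+h})=Y_t(X_t-X_{t+h})+Z_t(Y_t-Y_{t+h})
\]
shows that $E[X_t(X_t-X_{t+h})]=r(0)-r(h)+O(h^He^{-\theta t})$. Skorohod integrals are centered, so
\[
-EM_n=\theta\sum_i\int_0^{h_i}(r(0)-r(h))\,dh+O(\Delta_n^H).
\]
Lemma \ref{reg} now gives (\ref{bias}).

By (\ref{product}), $[X_t^2-Z_t^2]\le ce^{-\theta t}$ and $[(X_{t+h}-X_t)^2-(Z_{t+h}-Z_t)^2]\le che^{-\theta t}$. Summing over the grid gives the first part of (\ref{decomp}), and also
\[
\sum_i(X_{t_i}-X_{t_{i-1}})^2=\tr R_n+I_2(R_n)+\Rem .
\]
In particular $ED_n=J_1T+O(1)$, and so $|b_n|\lesssim(1+\Omega_n)/T\to0$. By (\ref{OU}), (\ref{M}) and (\ref{wick}), $M_n$ differs by a deterministic quantity from
\[
-\theta D_n-\sum_iX_{t_{i-1}}(X_{t_i}-X_{t_{i-1}})=-\theta D_n+\frac12\sum_i(X_{t_i}-X_{t_{i-1}})^2-\frac12(X_T^2-x_0^2).
\]
Since $X_T^2=\Rem$ and $EQ_n=0$, the second part of (\ref{decomp}) follows.

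By Lemmas \ref{traces} and \ref{grid}, $\|R_n\|_\infty\to0$ and $\|\Pi_n\|_\infty\le\|\Pi_n\|_3=o(\sqrt{j_2})$. Hence (\ref{covrem}) gives
\begin{align*}
\Var D_n&=2\tr\Pi_n^2+o(\sqrt{j_2}),\\
\Cov(Q_n,D_n)&=\tr(\Pi_nR_n)-2(\theta-b_n)\tr\Pi_n^2+o(\sqrt{j_2}),\\
v_n&=\tfrac12\tr R_n^2-2(\theta-b_n)\tr(\Pi_nR_n)+2(\theta-b_n)^2\tr\Pi_n^2+o(\sqrt{j_2}).
\end{align*}
Lemma \ref{grid}, the bound on $b_n$ and $T\lesssim j_2$ yield (\ref{covs}) and (\ref{var}). The last assertion follows from Lemma \ref{grid}(b), because $L_n\le T\Delta_n^{4H-1}=o(T)$ when $H>\frac14$.
\end{proof}

The next theorem contains the consistency result of \cite[Theorem 3.3]{E} for $\frac12<H\le\frac34$.

\begin{theorem}\label{cons}
We have $\wt\to\theta$ in probability if and only if $L_n/T_n^2\to0$. This condition is automatic for $H\ge\frac14$. On regular grids it reads $n\Delta_n^{2-4H}\to\infty$.
\end{theorem}
\begin{proof}
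By Proposition \ref{moments}, $b_n\to0$ and $\|G_n\|\to0$. By (\ref{S}), consistency is then equivalent to $s_nF_n\to0$ in probability. We have $EF_n^2=1$, and $EF_n^4$ is bounded by hypercontractivity. The Paley-Zygmund inequality gives $\inf_nP(|F_n|>\frac12)>0$. So consistency is equivalent to $s_n\to0$. Finally $s_n^2\asymp(j_2+L_n)/T^2$ and $j_2=o(T^2)$.
\end{proof}

\subsection{Rate of convergence of the LSE}

We first prove an expansion for ratios of Gaussian quadratic forms, with a constant that does not depend on the dimension.

\begin{lemma}\label{ratio}
Let $\xi$ be a standard Gaussian vector of finite dimension, let $A,C$ be real symmetric matrices and let $a,c$ be real vectors. Put
\[
F=\xi^\top A\xi-\tr A+a^\top\xi,\qquad G=\xi^\top C\xi-\tr C+c^\top\xi,\qquad\chi=E[FG],\qquad g=EG^2 .
\]
Assume that $EF^2=1$, that $1+G>0$ almost surely, and that $\max(\|A\|_3^3,|a|^2,|\chi|,g)\le\varepsilon\le1$. Then
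\[
\mathcal E\Big(\frac F{1+G},q\Big)\le c_0\,\varepsilon^{9/8},\qquad q(z)=-\tfrac43\tr(A^3)(z^2-1)+\chi z^2-\tfrac12gz^3,
\]
where $c_0$ is an absolute constant.
\end{lemma}
\begin{proof}
All constants in this proof are absolute. As the left side is bounded, we may assume that $\varepsilon$ is small. Let $\ell=\varepsilon^{-1/120}$. For $|z|\le\ell$, put $F_z=F-zG$, $A_z=A-zC$ and $a_z=a-zc$. Since $g=2\|C\|_2^2+|c|^2$, both $\|C\|_2$ and $|c|$ are at most $\varepsilon^{1/2}$. Therefore
\begin{equation}\label{small}
\|A_z\|_3\le2\varepsilon^{1/3},\qquad|a_z|\le2\ell\varepsilon^{1/2},\qquad EF_z^2=1-2z\chi+z^2g .
\end{equation}
It follows that $\|A_z\|_2^2=\frac12(EF_z^2-|a_z|^2)\ge\frac14$. By (\ref{cube}), $\tr A_z^3=\tr A^3+O(\ell\varepsilon^{7/6})$.

\emph{Step 1: characteristic functions.} Let $\kappa_k$ be the eigenvalues of $A_z$. For real $u$ let $V=(I-2iuA_z)^{-1}$, so that $\|V\|_\infty\le1$. Diagonalizing $A_z$ gives
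\begin{equation}\label{cf}
\phi_z(u):=Ee^{iuF_z}=\exp\big(-\tfrac12u^2a_z^\top Va_z\big)\prod_ke^{-iu\kappa_k}(1-2iu\kappa_k)^{-1/2}.
\end{equation}
The first factor has modulus at most one. For small $\varepsilon$ we have $\kappa_k^2\le1/1600$, so concavity gives $\log(1+4u^2\kappa_k^2)\ge1600\kappa_k^2\log(1+u^2/400)$. As $\sum_k\kappa_k^2\ge\frac14$, we obtain
\begin{equation}\label{decay}
|\phi_z(u)|\le(1+u^2/400)^{-100}.
\end{equation}
Gaussian integration by parts gives
\[
E[\xi e^{iuF_z}]=iuVa_z\,\phi_z(u),\qquad E[\xi\xi^\top e^{iuF_z}]=(V-u^2Va_za_z^\top V)\,\phi_z(u).
\]
Hence $E[Ge^{iuF_z}]=\phi_z(u)\Psi_z(u)$, where
\[
\Psi_z(u)=\tr(C(V-I))+iu\,c^\top Va_z-u^2a_z^\top VCVa_z .
\]
We have $V-I=2iuA_zV=2iuA_z-4u^2A_z^2V$, and $2\tr(CA_z)+c^\top a_z=E[GF_z]=\chi-zg$. So, for all real $u$,
\begin{equation}\label{Psi}
|\Psi_z(u)-iu(\chi-zg)|\le u^2\big(4\|C\|_3\|A_z\|_3^2+2|c|\,\|A_z\|_\infty|a_z|+\|C\|_\infty|a_z|^2\big)=O(u^2\varepsilon^{7/6}).
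\end{equation}
For all real $y$ we have $-iy-\frac12\log(1-2iy)=(iy)^2+\frac43(iy)^3+O(y^4)$. Thus (\ref{cf}) gives
\[
\log\phi_z(u)=-\tfrac12u^2EF_z^2+\tfrac43(iu)^3\tr A_z^3+O\big(u^4\|A_z\|_4^4+|u|^3\|A_z\|_\infty|a_z|^2\big).
\]
For $|u|\le\ell$, both $\log\phi_z(u)+u^2/2$ and $\Psi_z(u)$ are $O(\ell^4\varepsilon)$, and $\ell^8\varepsilon^2\le\varepsilon^{7/6}$. By (\ref{small}) and (\ref{Psi}) we find, for $|u|\le\ell$,
\begin{align}
\phi_z(u)(1+\Psi_z(u))=e^{-u^2/2}\Big(&1+iu(\chi-zg)+\tfrac12(iu)^2(z^2g-2z\chi)\nonumber\\
&+\tfrac43(iu)^3\tr A^3+O(\ell^4\varepsilon^{7/6})\Big).\label{local}
\end{align}

\emph{Step 2: inversion.} Let $S=F/(1+G)$. Since $1+G>0$, the inversion formula for distribution functions \cite{GP} gives, for $|z|\le\ell$,
\[
P(S\le z)=P(F_z\le z)=\frac12-\frac1\pi\int_0^\infty\operatorname{Im}\big(e^{-iuz}\phi_z(u)\big)\frac{du}u .
\]
The derivative of $e^{-iuz}\phi_z(u)$ in $z$ is $-iue^{-iuz}\phi_z(u)(1+\Psi_z(u))$. By (\ref{decay}) and (\ref{Psi}) we may differentiate under the integral. So $S$ has on $(-\ell,\ell)$ the density
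\[
p(z)=\frac1{2\pi}\int_\R e^{-iuz}\phi_z(u)(1+\Psi_z(u))\,du,
\]
which is Geary's formula. The range $|u|>\ell$ contributes $O(\ell^{-197})=O(\varepsilon^{7/6})$. On the remaining range we insert (\ref{local}). Completing the Gaussian integrals, we get
\begin{align*}
p(z)&=\varphi(z)\Big(1+z(\chi-zg)+\tfrac12(z^2-1)(z^2g-2z\chi)+\tfrac43(z^3-3z)\tr A^3\Big)+O(\ell^4\varepsilon^{7/6})\\
&=\varphi(z)+(\varphi q)'(z)+O(\ell^4\varepsilon^{7/6}).
\end{align*}
The error in $L^1(-\ell,\ell)$ is $O(\ell^5\varepsilon^{7/6})=O(\varepsilon^{9/8})$. The function $\varphi+(\varphi q)'$ has integral one, and its $L^1$ norm outside $(-\ell,\ell)$ is $O(\varepsilon^{9/8})$. Hence also $P(|S|\ge\ell)=1-\int_{-\ell}^\ell p=O(\varepsilon^{9/8})$, and the lemma follows.
\end{proof}

The coefficients of our expansion are the positive numbers
\[
\beta_n=\frac{4\theta^3j_3}{3v_n^{3/2}},\qquad\gamma_n=\frac{2\theta j_2}{j_1\sqrt{v_n}},\qquad\eta_n=\frac{j_2}{j_1^2}.
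\]
They account for the skewness of the numerator, its correlation with the denominator, and the variance of the denominator. Recall that $v_n\asymp L_n\ge T_n$ if $H\le\frac14$, and $v_n\asymp j_2$ otherwise. Lemma \ref{traces}(a) then gives, in each case of (\ref{rho}),
\begin{equation}\label{order}
\beta_n+\gamma_n+\eta_n\asymp\rho_n\to0,\qquad v_n^{-1/2}\lesssim\gamma_n .
\end{equation}

\begin{theorem}\label{main}
Let $0<H\le\frac34$, $\Delta_n\to0$ and $T_n\to\infty$. For deterministic $a_n>0$ and $\vartheta_n\in\R$, put $W_n=a_n(\wt-\vartheta_n)$ and
\begin{gather*}
\mu_n=\frac{\vartheta_n-\theta+b_n}{s_n},\qquad\tau_n=a_ns_n-1,\qquad e_n=\rho_n+|\mu_n|+|\tau_n|,\\
\pi_n(z)=(\mu_n-\beta_n)-\tau_nz+(\beta_n-\gamma_n)z^2-\eta_nz^3 .
\end{gather*}
\begin{enumerate}
\item[\rm(i)] $W_n$ converges in law to $N$ if and only if $\mu_n\to0$ and $\tau_n\to0$.
\item[\rm(ii)] In that case $\mathcal E(W_n,\pi_n)=o(e_n)$, and hence $d(W_n,N)=\|\pi_n\|_d+o(e_n)$.
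\item[\rm(iii)] We always have $d(W_n,N)\lesssim1\wedge e_n$. If $|\pi_n|\asymp e_n$, which is the case whenever $H\ne H_*$, then
\[
d_{\rm Kol}(W_n,N)\asymp d_{\rm TV}(W_n,N)\asymp1\wedge\big(\rho_n+|\mu_n|+|\tau_n|\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
We first treat $S_n$. The variables $F_n$ and $G_n$ are centered quadratic polynomials in finitely many Gaussian variables, so they have the form required in Lemma \ref{ratio}. Write $Q_n=I_2(A_n)+\xi_n$ with $\xi_n\in\mathcal G$. By (\ref{decomp}), $\|\xi_n\|=O(1)$. Since $\|R_n\|_3^3\le\|R_n\|_\infty\tr R_n^2=o(v_n)$, we also have
\[
\|A_n+\theta\Pi_n\|_3\le\tfrac12\|R_n\|_3+|b_n|\,\|\Pi_n\|_3+O(1)=o\big((j_3+v_n)^{1/3}\big).
\]
By (\ref{order}), $(j_3+v_n)v_n^{-3/2}\lesssim\rho_n$. Lemma \ref{grid}(a) and (\ref{cube}) now give
\[
\frac{\|A_n\|_3^3}{v_n^{3/2}}\lesssim\rho_n,\qquad-\frac{4\tr A_n^3}{3v_n^{3/2}}=\beta_n+o(\rho_n),\qquad\frac{\|\xi_n\|^2}{v_n}\lesssim\rho_n .
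\]
By (\ref{covs}), $E[F_nG_n]\sim-\gamma_n$ and $EG_n^2\sim2\eta_n$. So Lemma \ref{ratio} applies, with $\varepsilon$ a constant multiple of $\rho_n$, and
\begin{equation}\label{expS}
\mathcal E(S_n,q_n)=o(\rho_n),\qquad q_n(z)=\beta_n(z^2-1)-\gamma_nz^2-\eta_nz^3 .
\end{equation}
In particular $S_n\to N$ in law. As $W_n=(1+\tau_n)(S_n-\mu_n)$ with $1+\tau_n>0$, the convergence of types theorem gives (i), also along any subsequence.

Suppose that $\mu_n,\tau_n\to0$, and let $p_n=\varphi+(\varphi q_n)'$. By (\ref{expS}), the law of $W_n$ is within $o(\rho_n)$, in total variation, of the signed measure with density
\[
\frac1{1+\tau_n}\,p_n\Big(\mu_n+\frac z{1+\tau_n}\Big).
\]
By Taylor's formula in $(\mu_n,\tau_n)$, this density differs from $p_n+((\mu_n-\tau_nz)\varphi)'=\varphi+(\varphi\pi_n)'$ by $O(e_n^2)$ in $L^1$. With (\ref{dist}), this proves (ii).

For (iii), every subsequence has a further subsequence along which $e_n$ either tends to zero or stays away from zero. In the first case we use (ii) and $\|\pi_n\|_d\asymp|\pi_n|\lesssim e_n$. In the second case $d(W_n,N)$ stays away from zero by (i). Both estimates follow.

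It remains to show that $|\pi_n|\asymp e_n$ for $H\ne H_*$. We have
\begin{equation}\label{bg}
\frac{\beta_n}{\gamma_n}=\frac{j_1j_3}{3j_2^2}\cdot\frac{2\theta^2j_2}{v_n}.
\end{equation}
If $H<\frac14$, this ratio tends to $0$, because $L_n/T\ge\Delta_n^{4H-1}\to\infty$. If $H=\frac14$, its upper limit is at most $\Lambda(\frac14)<1$ by (\ref{var}). It tends to $\Lambda(H)$ if $\frac14<H<\frac23$, and to infinity if $H\ge\frac23$. By Lemma \ref{traces}(b), it stays away from $1$ when $H\ne H_*$. Then $|\beta_n-\gamma_n|\asymp\beta_n+\gamma_n$. Since $|\mu_n|\le|\mu_n-\beta_n|+\beta_n$, we conclude from (\ref{order}) that $e_n\lesssim|\pi_n|$.
\end{proof}

We now center at the true value $\vartheta_n=\theta$. Then $\mu_n=-EM_n/\sqrt{v_n}$, and (\ref{bias}) and (\ref{order}) give
\begin{equation}\label{mu}
\mu_n=m_n+o(\rho_n+m_n),\qquad m_n:=\frac{\theta K_n}{2(2H+1)\sqrt{v_n}} .
\end{equation}
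The order of $m_n$ is $K_n/\sqrt{L_n}$ for $H\le\frac14$, $K_n/\sqrt{T_n}$ for $\frac14<H<\frac34$, and $K_n/\sqrt{T_n\log T_n}$ for $H=\frac34$.

For $H>\frac14$, the relative error terms in (\ref{var}) are negligible:
\begin{equation}\label{negl}
O(\Omega_n/T_n)+o(T_n^{-1/2})=o(\rho_n+m_n).
\end{equation}
Indeed, $T_n^{-1/2}\lesssim\rho_n$. Moreover, let $y=\sqrt{v_n}/T_n$, so that $y\asymp\gamma_n$. From $h^H\le y+h^{2H}/y$ we get
\[
\frac{\Omega_n}{T_n}\le\frac{\Delta_n^{\min(H,1-H)}}{T_n}\sum_ih_i^{1+H}\le\Delta_n^{\min(H,1-H)}\Big(y+\frac{K_n}{\sqrt{v_n}}\Big)=o(\rho_n+m_n).
\]

For $H>\frac12$, let $X^0$ be the solution of (\ref{OU}) started at $0$. The factor used in \cite{E} is
\begin{equation}\label{lambda}
\lambda_n=\frac{\alpha_n}{\theta\sqrt{T_nw_n}},
\end{equation}
where
\[
\alpha_n=H(2H-1)\int_0^{T_n}\!\!\int_0^te^{-\theta u}u^{2H-2}du\,dt,\qquad w_n=E\Big(\int_0^{T_n}X^0_t\,\delta B_t\Big)^2 .
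\]

\begin{theorem}\label{thlambda}
Let $\frac12<H\le\frac34$, $\Delta_n\to0$, $T_n\to\infty$ and $W_n=\lambda_n\sqrt{T_n}(\wt-\theta)$. Let $K_*$ be the value of $4(2H+1)J_2/J_1$ at $H=H_*$.
\begin{enumerate}
\item[\rm(i)] $W_n$ converges in law to $N$ if and only if $m_n\to0$. In that case
\[
d(W_n,N)=\big\|m_n-\beta_n+(\beta_n-\gamma_n)z^2\big\|_d+o(\rho_n+m_n).
\]
\item[\rm(ii)] We always have $d(W_n,N)\lesssim\rho_n+m_n$. Unless $H=H_*$ and $K_*$ is a limit point of $(K_n)$,
\[
d_{\rm Kol}(W_n,N)\asymp d_{\rm TV}(W_n,N)\asymp1\wedge(\rho_n+m_n).
\]
\item[\rm(iii)] If $H=H_*$, then $d(W_n,N)=o(T_n^{-1/2})$ along any subsequence on which $K_n\to K_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
The chain rule and the relation between Young and Skorohod integrals give the identity \cite[(3.22)]{E}:
\[
\int_0^TX^0_t\,\delta B_t=\theta\int_0^T(X_t^0)^2dt+\tfrac12(X_T^0)^2-\alpha_n .
\]
Since $[(X_t^0)^2-Z_t^2]\le ce^{-\theta t}$, the right side equals $\theta j_1-\alpha_n+I_2(\theta\overline\Pi_n)+\Rem$. The left side is centered, so $\alpha_n=\theta j_1+O(1)$. By (\ref{covrem}) and $\|\overline\Pi_n\|_\infty\le j_3^{1/3}$, we have $w_n=2\theta^2j_2+o(\sqrt{j_2})$. Also $\tr R_n^2\lesssim\Omega_n$ by Lemma \ref{grid}(b). Hence (\ref{var}) gives
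\[
1+\tau_n=\frac{\alpha_n}{\theta ED_n}\sqrt{\frac{v_n}{w_n}}=1+O(\Omega_n/T)+o(T^{-1/2}).
\]
Thus $\tau_n\to0$, and $\tau_n=o(\rho_n+m_n)$ by (\ref{negl}). Moreover $\eta_n\asymp\gamma_n^2=o(\rho_n)$. By (\ref{mu}), $e_n\asymp\rho_n+m_n$, and $\pi_n$ differs from the polynomial in (i) by $o(e_n)$. Theorem \ref{main} now gives (i), the upper bound in (ii), and the lower bound for $H\ne H_*$.

Let $H=H_*$. Then $\beta_n\sim\gamma_n\asymp T^{-1/2}$ by (\ref{bg}). Since $\gamma_n\sim2\theta J_2/(J_1\sqrt{v_n})$, we have $m_n\sim\gamma_nK_n/K_*$. Therefore
\[
e_n\asymp\gamma_n(1+K_n),\qquad|\pi_n|=\gamma_n\big(|K_n/K_*-1|+o(1+K_n)\big).
\]
If $K_*$ is not a limit point of $(K_n)$, then $|\pi_n|\asymp e_n$ and Theorem \ref{main}(iii) applies. If $K_n\to K_*$ along a subsequence, then Theorem \ref{main}(ii) gives (iii).
\end{proof}

On regular grids $K_n/\sqrt{T_n}=\sqrt{n\Delta_n^{4H+1}}$, so (\ref{new}) follows. Normalizing by the limiting variance adds two terms to the rate, and it removes the exceptional case.

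\begin{theorem}\label{thsigma}
Let $0<H<\frac34$, $\Delta_n\to0$ and $T_n\to\infty$. Then, for both distances,
\[
d\Big(\frac{\sqrt{T_n}}{\sigma_H}(\wt-\theta),N\Big)\asymp1\wedge\Big(\frac1{\sqrt{T_n}}+T_n^{4H-3}+\frac{L_n}{T_n}+\frac{K_n}{\sqrt{T_n}}\Big).
\]
In particular, $\sqrt{T_n}(\wt-\theta)$ converges in law to $\mathcal N(0,\sigma_H^2)$ if and only if $H>\frac14$ and $K_n/\sqrt{T_n}\to0$. On regular grids the last condition is $n\Delta_n^{4H+1}\to0$.
\end{theorem}
\begin{proof}
Here $a_n=\sqrt T/\sigma_H$, so
\[
(1+\tau_n)^2=\frac{v_n}{2\theta^2J_2T}\big(1+O(1/T)\big).
\]
If $H\le\frac14$, then $T\le L_n\lesssim\tr R_n^2$, and (\ref{var}) gives $\liminf\tau_n>0$. By Theorem \ref{main}(iii), both sides are of order one.

Let $H>\frac14$. Then $\tau_n\to0$, and by (\ref{var}) and (\ref{negl}),
\[
\tau_n(2+\tau_n)=-y_n+\frac{\tr R_n^2}{4\theta^2J_2T}+o(\rho_n+m_n),
\]
where
\[
y_n=1-\frac{j_2}{J_2T}=\frac2{J_2}\int_0^\infty\min(1,t/T)\,r(t)^2dt .
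\]
If $H\le\frac12$, then $y_n$ and $T^{4H-3}$ are $O(1/T)=o(\rho_n)$, while $\tr R_n^2\asymp L_n$. If $H>\frac12$, then $y_n\asymp T^{4H-3}$ by (\ref{tail}), while $L_n/T\lesssim\tr R_n^2/T\lesssim\Omega_n/T=o(\rho_n+m_n)$. So the two main terms cannot cancel, and in both cases
\[
e_n\asymp\rho_n+m_n+T^{4H-3}+L_n/T .
\]
This is the stated order, because $T^{-1/2}\lesssim\rho_n\lesssim T^{-1/2}+T^{4H-3}$ and $m_n\asymp K_n/\sqrt T$. Theorem \ref{main}(iii) concludes the proof for $H\ne H_*$. If $H=H_*$, then $H>\frac58$, so $\rho_n=o(T^{4H-3})=o(e_n)$. Hence $|\pi_n|\sim|\mu_n|+|\tau_n|\sim e_n$, and Theorem \ref{main}(iii) applies again.
\end{proof}

For $H\le\frac14$ a central limit theorem still holds, on a different scale. Put
\[
\Sigma_H=\frac14\sum_{k\in\mathbb Z}\big(|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H}\big)^2 .
\]

\begin{theorem}\label{through}
Let $0<H\le\frac14$, and let the grid be regular with $\Delta_n\to0$ and $n\Delta_n\to\infty$. Then
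\[
s_n^2\sim\frac1{T_n}\Big(\sigma_H^2+\frac{\Sigma_H}{2J_1^2}\,\Delta_n^{4H-1}\Big),\qquad
d\Big(\frac{\wt-\theta}{s_n},N\Big)\asymp1\wedge\Big(\frac1{n\Delta_n}+\frac1{\sqrt{n\Delta_n^{4H}}}+\sqrt{n\Delta_n^2}\Big).
\]
\end{theorem}
\begin{proof}
The second claim follows from Theorem \ref{main}(iii) and (\ref{mu}), with $\tau_n=0$. For the first, let $(g_{il})$ be the Gram matrix from the proof of Lemma \ref{grid}. Taking second differences in (\ref{structure}) gives
\[
E[(B_{t_i}-B_{t_{i-1}})(B_{t_l}-B_{t_{l-1}})]=g_{il}+\theta^2\int_{t_{i-1}}^{t_i}\int_{t_{l-1}}^{t_l}r(t-s)\,ds\,dt .
\]
The squares of the left side, summed over $i$ and $l$, are equivalent to $\Sigma_HL_n$. By the Cauchy-Schwarz inequality, the squares of the double integrals sum to at most $\Delta_n^2j_2=o(L_n)$. Hence $\tr R_n^2\sim\Sigma_HL_n$. We conclude by (\ref{var}) and $ED_n\sim J_1T$.
\end{proof}

\begin{remark}\rm
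The constants in Theorem \ref{thsigma} can be chosen uniformly. There is $c=c(x_0,\theta,H)$ such that the ratio of the two sides lies in $[1/c,c]$ for every grid with $T_n\ge c$ and $\Delta_n\le1/c$. Otherwise we could pick a violating grid for each $c=1,2,\dots$, and these grids would yield a sequence contradicting the theorem. The same argument applies to the upper bound in Theorem \ref{thlambda}(ii), and to its lower bound when $H\ne H_*$.
\end{remark}

\begin{remark}\rm
Take a regular grid with $\Delta_n=n^{-p}$, $0<p<1$, and let $\frac12<H<\frac34$. The central limit theorem holds exactly when $p>\frac1{4H+1}$, whereas (\ref{old}) tends to zero only for $p>\frac1{4H-1}$. If $H<\frac23$ and $H\ne H_*$, the best choice in (\ref{new}) is $p=\frac1{2H+1}$, and both distances are then of exact order $n^{-H/(2H+1)}$. For $H=\frac35$ this is $n^{-3/11}$, while no choice of $p$ brings (\ref{old}) below $n^{-1/24}$.
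\end{remark}

\end{document}
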